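# The End of the Frontier: Over a Finite Alphabet, Quadratic Arithmetic Cost of Weighted Subsequence Kernels Forces Partitionability

Claude

*Autonomous unpublished manuscript*

## Abstract

A mapping kernel sums an inner kernel over aligned substructures, and dynamic programming evaluates the sum when the inner kernel is partitionable. We prove the converse for the mapping of all subsequences. Fix any inner kernel over a finite alphabet, and let every pair of positions carry a weight that is given as input. Then the sum for strings of length $n$ can be computed exactly with $O(n^2)$ arithmetic operations if, and only if, the inner kernel is partitionable. The lower bound uses no complexity hypothesis, and it allows subtraction, division and arbitrary constants. We also quantify the gap, by bounds that each hold for infinitely many $n$. A kernel that is not partitionable needs $\Omega(n^2\log\log n)$ operations, and also $\Omega(n^\omega)$, where $\omega$ is the exponent of matrix multiplication. If it is non-negative, monotone programs need $\Omega(n^3)$ operations, which is best possible in general.

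## 1. Introduction

A kernel for structured data typically compares exponentially many pairs of substructures, so its design is limited by what we can compute. The usual framework is the convolution kernel (Haussler, 1999) and, more generally, the mapping kernel (Shin & Kuboyama, 2008):

$$K(x,y)=\sum_{(\boldsymbol x',\boldsymbol y')\in M_{x,y}}k(\boldsymbol x',\boldsymbol y').$$

The basic choice of $M_{x,y}$ for strings is the set of all pairs of subsequences of equal length. It underlies the all-subsequence kernel and the kernel derived from Levenshtein distance. When the inner kernel is a product $\prod_i\kappa(x'_i,y'_i)$, dynamic programming computes $K$ with $O(|x||y|)$ operations.

Shin (2013) asked why the kernels in use all have this product form, and what else could take its place. One half of the answer is given by the *partitionable* kernels of Shin (2011), all of which admit a quadratic recurrence. They are graded by a *hidden degree*. The products have hidden degree one, and Shin (2013) classified those of hidden degree two.

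The other half is whether anything lies beyond. Partitionability makes one particular kind of recurrence work. A different algorithm, using cancellation, division or fast transforms, might evaluate other inner kernels equally cheaply. We show that it cannot.

To make this precise, we must say what the input is. The recurrences treat the values of the character kernel as arbitrary numbers, which is what lets us plug in a Gaussian kernel on real attributes, as in the sequential kernels of Király & Oberhauser (2019). We keep this feature. Each position has a label from a finite alphabet, and each pair $(i,j)$ of positions has a weight $w_{ij}$. We study

$$K_{x,y}(w)=\sum_{\ell\ge0}\ \sum_{\substack{i_1<\dots<i_\ell\\ j_1<\dots<j_\ell}}k(x_{i_1}\cdots x_{i_\ell},\,y_{j_1}\cdots y_{j_\ell})\;w_{i_1j_1}\cdots w_{i_\ell j_\ell}.\tag{1}$$

Every real matrix is an off-diagonal block of a positive definite matrix. Hence, requiring the weights to come from a positive definite kernel does not restrict them.

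Our main theorem (Theorem 1) says that (1) has quadratic arithmetic cost exactly when $k$ is partitionable. Theorem 2 bounds the cost of every other kernel from below. In particular, if a monotone dynamic program evaluates (1) with $o(n^3)$ operations, then $k$ is already partitionable. Section 4 shows that neither the weights nor the finite alphabet can be dropped.

Partitionability amounts to finiteness of the rank of a Hankel matrix. This rank characterizes weighted automata (Carlyle & Paz, 1971; Fliess, 1974), on which rational kernels are built (Cortes et al., 2004). Nisan (1991) used ranks of the same kind to determine the size of non-commutative branching programs. These are the closest characterizations that we know, and they concern machines that process the input in order. Our programs may combine the weights in any way. The conditional lower bounds of Backurs et al. (2017) concern a different cost, namely that of handling many examples.

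Our basic tool is the degree bound of Strassen (1973) and Baur & Strassen (1983). It applies to homogeneous polynomials whose critical locus is small, and it has recently been used in this form for the permanent; see Guo (2026) and the work cited there. Our difficulty is that the polynomial is not given: we know only that $k$ fails to be partitionable. The main new step is Proposition 1, which bounds the critical locus for a nearly arbitrary homogeneous inner kernel, with a constant that does not deteriorate with the degree.

## 2. Partitionable kernels and their cost

This section fixes the model and recalls the known direction.

Let $\Sigma$ be a finite alphabet, $\Gamma=\Sigma\times\Sigma$ and $r=|\Gamma|$. An *integral kernel* is a real function of two strings of equal length. We regard it as a function $k:\Gamma^*\to\mathbb R$, and extend it linearly to the algebra $\mathbb R\langle\Gamma\rangle$ of linear combinations of words. We do not assume positive definiteness. As in Shin (2013), $k$ is called *symmetric* if it is invariant under permuting the letters of a word in $\Gamma^*$. The reversal of a word $z$ is $z^{\mathsf R}$, and $[E]\in\{0,1\}$ is the truth value of $E$.

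**Definition 1 (Shin, 2011)** *A family $\boldsymbol k=(k_1,\dots,k_h)$ of integral kernels is partitionable if there are matrices $\mathbf Q_1,\dots,\mathbf Q_h$ with $k_i(uv)=\boldsymbol k(u)\mathbf Q_i\boldsymbol k(v)^{\mathsf T}$ for all $i$ and all $u,v\in\Gamma^*$. A kernel $k$ is partitionable if it belongs to such a family. The least possible $h$ is its hidden degree $\mathrm{hd}(k)$, with the convention $\mathrm{hd}(0)=0$.*

A pair $p=(i,j)$ of positions is a *cell*, in row $i$ and column $j$. It has the letter $\gamma_p=(x_i,y_j)$ and the weight $w_p$. We write $(i,j)<(i',j')$ if $i<i'$ and $j<j'$. The *chain sum* of a set $C$ of cells is

$$\mathrm{ch}(C)=\sum_{\ell\ge0}\ \sum_{p_1<\dots<p_\ell\text{ in }C}w_{p_1}\cdots w_{p_\ell}\,\gamma_{p_1}\cdots\gamma_{p_\ell}.$$

Thus (1) is the value of $k$ on the chain sum of the whole grid.

We will specify $x$ and $y$ by placing lettered cells in a grid and giving weight zero to all other cells. This is legitimate if letters in a common row agree in their first component, and letters in a common column agree in their second.

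A *program* is a sequence of operations $+,-,\times,\div$ on inputs, real constants and earlier results. It is *monotone* if it uses only $+$, $\times$ and non-negative constants.

**Definition 2** *$L_k(n)$ is the maximum, over $|x|,|y|\le n$, of the least number of operations in a program that computes the polynomial $K_{x,y}(w)$ from $w$. For $k\ge0$, $L_k^+(n)$ is defined in the same way with monotone programs.*

The program may depend on $x$ and $y$, so any preprocessing of the labels is free. Branching on comparisons would not reduce $L_k$: some branch is followed on an open set of weights, and that branch computes $K_{x,y}$ identically.

Let $\mathrm{rk}(k)$ be the rank of the Hankel matrix $(k(uv))_{u,v\in\Gamma^*}$. The following combines the results of Carlyle & Paz (1971), Fliess (1974) and Shin (2011).

**Lemma 1** *A kernel $k$ is partitionable if, and only if, $D=\mathrm{rk}(k)$ is finite. In that case, $D\le\mathrm{hd}(k)\le D^2$ and $L_k(n)=O(D^2n^2)$.*

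*Proof.* Assume $k\ne0$. Definition 1 factors the Hankel matrix through $\mathbb R^h$, so $D\le \mathrm{hd}(k)$.

Conversely, let $D$ be finite. The span of the functions $k(u\,\cdot)$ is closed under $\phi\mapsto\phi(\gamma\,\cdot)$. Choosing a basis, we get $k(u)=\boldsymbol\alpha\,\mu(u)\,\boldsymbol\beta$ for a homomorphism $\mu$ from $\Gamma^*$ to $D\times D$ matrices. The entries of $\mu$ span a space of functions that contains $k$ and has dimension at most $D^2$. Since $\mu(uv)=\mu(u)\mu(v)$, any basis of it that contains $k$ is a partitionable family.

Finally, $K_{x,y}=B(|x|,|y|)\boldsymbol\beta$, where $B(i,0)=B(0,j)=\boldsymbol\alpha$ and

$$B(i,j)=B(i-1,j)+B(i,j-1)+B(i-1,j-1)\bigl(w_{ij}\,\mu(x_i,y_j)-1\bigr).\qquad\square$$

## 3. Characterization of the kernels with quadratic cost

### 3.1. The main theorems

**Theorem 1** *For an integral kernel $k$ over a finite alphabet, the following are equivalent.*

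1. *$k$ is partitionable.*
2. *$L_k(n)=O(n^2)$.*
3. *$\liminf_{n\to\infty}L_k(n)/n^2<\infty$.*

Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$.

**Theorem 2** *For every finite $\Sigma$ there is $c>0$ with the following property. If an integral kernel $k$ over $\Sigma$ is not partitionable, then each inequality below holds for infinitely many $n$.*

1. *$L_k(n)\ge c\,n^2\log\log n$. If $k$ is symmetric, $L_k(n)\ge c\,n^2\log n$.*
2. *$L_k(n)\ge c\,n^\omega$.*
3. *$L_k^+(n)\ge c\,n^3$, provided that $k\ge0$.*

Since $\omega=2$ is possible, Part 2 does not imply Theorem 1.

**Example 1** Instead of tuning a decay factor $\lambda$, one may wish to average over $\lambda\in[0,1]$. Averaging the product kernels $\lambda^{|\boldsymbol x'|}[\boldsymbol x'=\boldsymbol y']$ and $\lambda^{d_H(\boldsymbol x',\boldsymbol y')}$, where $d_H$ is Hamming distance, gives

$$\frac{[\boldsymbol x'=\boldsymbol y']}{1+|\boldsymbol x'|}\qquad\text{and}\qquad\frac1{1+d_H(\boldsymbol x',\boldsymbol y')}.$$

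Both are positive definite, symmetric and non-negative. For $|\Sigma|\ge2$, their Hankel matrices contain Hilbert matrices of every size, so all parts of Theorem 2 apply.

### 3.2. Preliminaries

We use three classical facts; see Bürgisser et al. (1997). An operation is *nonscalar* if it is a product of two non-constants or a division by a non-constant.

**(F1)** (Baur & Strassen, 1983) If a polynomial is computed with $L$ nonscalar operations, then all its first partial derivatives can be computed together with at most $3L$. The construction is reverse-mode differentiation, which turns a monotone program into a monotone program.

**(F2)** (Strassen, 1973, with Bézout's inequality) If a polynomial map is computed with $L$ nonscalar operations, then the intersection of its graph with any complex affine subspace has at most $2^L$ isolated points.

**(F3)** (Bini, 1980) The trilinear form $\mathrm{tr}(UVW)$ in three $\rho\times\rho$ matrices has border rank at least $\rho^\omega$. Here the *border rank* is the least $R$ such that the form is a limit of sums of $R$ products $\ell_1(U)\ell_2(V)\ell_3(W)$ of linear forms.

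The next two lemmas are standard consequences. Write $\mathrm{Crit}(P)$ for the set of complex zeros of $\nabla P$.

**Lemma 2** *Let a polynomial $F$ be computed with $L$ operations. Let $P$ be homogeneous of degree $d\ge2$, and a coefficientwise limit of polynomials $\lambda_\nu F\circ\phi_\nu$, with scalars $\lambda_\nu$ and injective affine maps $\phi_\nu$. Then*

$$3L\ge\operatorname{codim}\mathrm{Crit}(P)\cdot\log_2(d-1).$$

**Lemma 3** *Let a polynomial $F$ be computed with $L$ operations, and let $U,V,W$ be disjoint sets of its variables. Fix the other variables, and let $\Theta$ be the part that has degree one in each of $U,V,W$. Then $\Theta$ has border rank at most $6L$. If the program is monotone and the fixed values are non-negative, then $\Theta$ is a sum of at most $6L$ products $\ell_1(U)\ell_2(V)\ell_3(W)$ of linear forms with non-negative coefficients.*

We also need two consequences of large Hankel rank. Put

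$$\Delta(d)=\begin{cases}(d+1)^r,&\text{if $k$ is symmetric},\\ (r+1)^d,&\text{otherwise}.\end{cases}$$

This bounds the number of words of length at most $d$, counted up to permutation in the symmetric case.

**Lemma 4** *Let $e\ge5$ and $\mathrm{rk}(k)>\Delta(e)$. There are $d\ge e-2$ and a linear combination $\pi$ of non-empty words, whose lengths sum to at most $2\Delta(d+2)^2$, such that*

1. *$k(\pi v)=0$ for every word $v$ with $|v|<d$;*
2. *$k(\pi z)+k(\pi z^{\mathsf R})\ne0$ for some word $z$ with $|z|=d$.*

**Lemma 5** *If $f:\Gamma^*\to\mathbb R$ has infinite Hankel rank, there are arbitrarily large finite sets $S$ and $S'$, prefix-closed and suffix-closed respectively, such that $(f(uv))_{u\in S,v\in S'}$ is square and invertible.*

Lemmas 2 to 5 are proved in Appendices A to D.

### 3.3. A proof to Theorem 1

Take $d$, $\pi$ and $z=z_1\cdots z_d$ from Lemma 4. Define $g(v)=k(\pi v)$ for $|v|=d$, and $g(v)=0$ for all other words. Then

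$$g(z)+g(z^{\mathsf R})\ne0.\tag{2}$$

Let $q=2r+2$. A *window* is a $q\times q$ square with the following $q$ cells, one in each row and each column:

- the cell $\mathsf a=(2,q)$, with letter $z_1$;
- the cell $\mathsf b=(1,1)$, with letter $z_2$;
- the cells $\mathsf c_i=(i+2,i+1)$ for $1\le i\le 2r$, which carry every letter of $\Gamma$ twice.

We have $\mathsf b<\mathsf a$ and $\mathsf b<\mathsf c_1<\dots<\mathsf c_{2r}$, while $\mathsf a$ is incomparable with every $\mathsf c_i$.

Tile a $qN\times qN$ square with $T=N^2$ copies of the window. Each row and each column contains copies of a single cell, so the placement is legitimate. Let $C$ be the set of its $qT$ cells, with independent weights, and put

$$P(w)=g(\mathrm{ch}(C)).$$

This polynomial is homogeneous of degree $d$.

**Proposition 1** *If $N\ge12q\Delta(d)$, then $\operatorname{codim}\mathrm{Crit}(P)\ge N^2/4$.*

*Proof.* We sweep through the windows while carrying a state of dimension $O(N\Delta(d))$. We then show that, at critical points, the weights of each window are constrained by the state before it or by the state after it.

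*Step 1: a product formula.* Order the windows row by row, from left to right, and order the cells of each window by their rows. For $p=(i,j)$ and $p'=(i',j')$ in $\{0,\dots,qN+1\}^2$, define

$$G(p,p')=[i<i']+[j<j']-1.$$

This function has two properties.

- If $p$ comes before $p'$ in the sweep, then $i<i'$ or $j<j'$. Hence $G(p,p')=[p<p']$.
- If $p\ne p'$ lie in one window, then $G(p,p')=-G(p',p)$. This value is $\pm1$ for comparable cells and $0$ for incomparable cells.

The matrix $G$ has rank at most $m=2(qN+2)\le3qN$. Write $G(p,p')=\boldsymbol\alpha_p\boldsymbol\beta_{p'}$, with row vectors $\boldsymbol\alpha_p$ and column vectors $\boldsymbol\beta_{p'}$ of dimension $m$. Let $\boldsymbol\alpha=\boldsymbol\alpha_{(0,0)}$ and $\boldsymbol\beta=\boldsymbol\beta_{(qN+1,qN+1)}$. Then $\boldsymbol\alpha\boldsymbol\beta_p=\boldsymbol\alpha_p\boldsymbol\beta=1$ for all $p\in C$.

Let $\mathcal A$ be $\mathbb C\langle\Gamma\rangle$ modulo the words longer than $d$. If $k$ is symmetric, let the letters commute as well. Then $g$ is a linear form on $\mathcal A$, and $\dim\mathcal A\le\Delta(d)$. Define $m\times m$ matrices over $\mathcal A$ by

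$$\xi_p=\gamma_p\,\boldsymbol\beta_p\boldsymbol\alpha_p,\qquad M_t=\prod_{p\text{ in window }t}(1+w_p\xi_p),$$

with the factors in sweep order. Since $\xi_p$ is nilpotent, both $M_t$ and $M_t^{-1}$ are polynomial in the weights $w^{(t)}$ of window $t$. Every chain is increasing in the sweep order, so the first property of $G$ gives

$$P=g(\boldsymbol\alpha M_1\cdots M_T\boldsymbol\beta).$$

For $0\le t\le T$, define the *state* $\sigma_t=(\boldsymbol a_t,\boldsymbol b_t)$ by

$$\boldsymbol a_t=\boldsymbol\alpha M_1\cdots M_t,\qquad\boldsymbol b_t=M_{t+1}\cdots M_T\boldsymbol\beta.$$

Then

$$\sigma_t=(\boldsymbol a_{t-1}M_t,\ M_t^{-1}\boldsymbol b_{t-1}),\tag{3}$$

and, for $p$ in window $t$,

$$\frac{\partial P}{\partial w_p}=g\Bigl(\boldsymbol a_{t-1}\,\frac{\partial M_t}{\partial w_p}\,M_t^{-1}\,\boldsymbol b_{t-1}\Bigr).\tag{4}$$

*Step 2: counting dimensions.* Let $Z$ be any irreducible component of $\mathrm{Crit}(P)\subseteq\mathbb C^{qT}$, and let $Y_t$ be the Zariski closure of $\sigma_t(Z)$. Since $\boldsymbol a_0$ and $\boldsymbol b_T$ are constant, $Y_0$ and $Y_T$ have dimension at most $m\Delta(d)$.

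By (3), the subfields $\mathbb C(\sigma_{t-1},w^{(t)})$ and $\mathbb C(\sigma_t,w^{(t)})$ of the function field $\mathbb C(Z)$ coincide. Let $f_t$ be their transcendence degree, and define the non-negative integers

$$\delta_t=\dim Y_{t-1}+q-f_t,\qquad\delta'_t=\dim Y_t+q-f_t.$$

We can generate $\mathbb C(Z)$ by starting from $\sigma_0$ and adjoining $w^{(1)},\dots,w^{(T)}$ in turn. When $w^{(t)}$ is adjoined, the field already contains $\sigma_{t-1}$, by (3). The transcendence degree therefore grows by at most $q-\delta_t$, and

$$\dim Z\le m\Delta(d)+\sum_t(q-\delta_t).$$

Starting from $\sigma_T$ and going backward gives the same inequality with $\delta'_t$. Averaging the two, we get

$$\operatorname{codim}Z\ge\frac12\sum_{t=1}^T(\delta_t+\delta'_t)-m\Delta(d).\tag{5}$$

*Step 3: no window has $\delta_t=\delta'_t=0$.* Suppose that window $t$ does. Since $\delta_t=0$, the image of $Z$ under $(\sigma_{t-1},w^{(t)})$ is dense in the irreducible variety $Y_{t-1}\times\mathbb C^q$. Hence, on this whole product, the right side of (3) lies in $Y_t$ and the right side of (4) vanishes.

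Taking $w^{(t)}=0$ gives $Y_{t-1}\subseteq Y_t$. These varieties are irreducible and have the same dimension, so they are equal. Call the common variety $Y$, and consider the linear space

$$\mathfrak n=\{\xi\in\mathcal A^{m\times m}\mid g(\boldsymbol a\,\xi\,\boldsymbol b)=0\text{ for all }(\boldsymbol a,\boldsymbol b)\in Y\}.$$

Let $p$ be a cell of the window. Formula (4) at $w^{(t)}=0$ shows that $\xi_p\in\mathfrak n$. Next, give $p$ the weight $\tau$ and the rest of the window the weight zero. Then (3) maps $Y$ into itself, so

$$(1+\tau\xi_p)\,\xi\,(1+\tau\xi_p)^{-1}\in\mathfrak n\qquad(\xi\in\mathfrak n,\ \tau\in\mathbb C).$$

Differentiating at $\tau=0$, we see that $\mathfrak n$ is closed under $\xi\mapsto\xi\xi_p-\xi_p\xi$.

Now choose cells $p_1,\dots,p_d$ of the window that spell $z$. Take $p_1=\mathsf a$ and $p_2=\mathsf b$, and take $p_3,\dots,p_d$ among the $\mathsf c_i$ so that consecutive cells differ. Cells may be reused, and each letter is available twice, so this is possible for every $d$. Consecutive cells are comparable, and therefore

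$$\theta=\prod_{j<d}G(p_j,p_{j+1})=\pm1.$$

Put $\eta_1=\xi_{p_1}$ and $\eta_j=\eta_{j-1}\xi_{p_j}-\xi_{p_j}\eta_{j-1}$. All of these lie in $\mathfrak n$. For $j\ge3$, the cells $p_1$ and $p_j$ are incomparable, so $\xi_{p_1}\xi_{p_j}=\xi_{p_j}\xi_{p_1}=0$. Induction from $j=2$ gives

$$\eta_j=\xi_{p_1}\cdots\xi_{p_j}+(-1)^{j-1}\xi_{p_j}\cdots\xi_{p_1}\qquad(2\le j\le d).$$

By the antisymmetry of $G$, reversing the product contributes another factor $(-1)^{j-1}$. Thus $\boldsymbol\alpha\,\eta_d\,\boldsymbol\beta=\theta(z+z^{\mathsf R})$.

On $Y$, the parts of degree zero of $\boldsymbol a$ and $\boldsymbol b$ are $\boldsymbol\alpha$ and $\boldsymbol\beta$. The entries of $\eta_d$ have degree $d$, so the other parts do not contribute. By (2),

$$g(\boldsymbol a\,\eta_d\,\boldsymbol b)=\theta\bigl(g(z)+g(z^{\mathsf R})\bigr)\ne0,$$

which contradicts $\eta_d\in\mathfrak n$.

Hence $\delta_t+\delta'_t\ge1$ for all $t$, and (5) gives $\operatorname{codim}Z\ge N^2/2-3qN\Delta(d)\ge N^2/4$. $\square$

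The use of commutators is analogous to the bracket conditions on singular curves in geometric control (Montgomery, 2002). Here it lets a window of fixed size detect words of any length, which is why the constant $1/4$ does not depend on $d$.

**Proposition 2** *Let $e\ge5$ and $\mathrm{rk}(k)>\Delta(e)$. There is $d\ge e-2$ such that*

$$L_k(n)\ge\frac{n^2\log_2(d-1)}{108\,q^2}\qquad\text{for all }n\ge n_d:=36q^2\Delta(d+2)^2.$$

*Proof.* Take $d$ and $\pi=\sum_u\lambda_uu$ from Lemma 4. Write each word $u$ along the diagonal of its own $|u|\times|u|$ square. Arrange these squares along an antidiagonal, so that cells of different words are incomparable. The resulting set $C_0$ fits in a square of side at most $n/2$.

For $\tau>0$, give each cell of $u$ the weight $\tau^{1/|u|}$, and multiply the weight of its first cell by $\lambda_u$. Only complete words contribute terms of order $\tau$, so

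$$\tau^{-1}\mathrm{ch}(C_0)\to\pi\qquad(\tau\to\infty).$$

Let $N=\lfloor n/(2q)\rfloor$. Then $N\ge n/(3q)\ge12q\Delta(d)$. Place the tiling $C$ below and to the right of $C_0$, with weights $\varepsilon w$. The strings so defined have length at most $n$, and $K_{x,y}=k(\mathrm{ch}(C_0)\,\mathrm{ch}(C))$. By Part 1 of Lemma 4,

$$\lim_{\varepsilon\to0}\ \lim_{\tau\to\infty}\ \varepsilon^{-d}\tau^{-1}K_{x,y}=P(w).$$

These limits are taken in a finite-dimensional space of polynomials, so a diagonal sequence converges to $P$. Lemma 2 and Proposition 1 give $3L_k(n)\ge(N^2/4)\log_2(d-1)$, which implies the claim. $\square$

We can now prove Theorem 1. Lemma 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. If $k$ is not partitionable, then $\mathrm{rk}(k)=\infty$ and Proposition 2 applies for every $e$. Hence $L_k(n)/n^2\to\infty$, which proves $3\Rightarrow1$. $\square$

### 3.4. A proof to Theorem 2

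**Part 1.** Proposition 2 provides arbitrarily large $d$. Take $n=n_d$. We have $\log n_d=O(d)$ in general, and $\log n_d=O(\log d)$ for symmetric $k$, with constants that depend only on $r$. Both bounds follow.

For the other parts, we embed a matrix product in (1). Bringmann et al. (2018) embedded triangle problems in tree edit distance by using the shapes of the trees. In our setting the inner kernel closes the triangle, by linking the beginning of a chain to its end.

Let $\Phi$ be the automorphism of $\mathbb R\langle\Gamma\rangle$ with $\Phi(\gamma)=1+\gamma$ for $\gamma\in\Gamma$. The function $k\circ\Phi$ has infinite Hankel rank, as $k$ does. Lemma 5 gives $S$ and $S'$, of arbitrarily large size $s$, for which $(k(\Phi(u)\Phi(v)))_{u\in S,v\in S'}$ is invertible.

*The left part.* Create one cell for each non-empty word of $S$, carrying the last letter of that word. Order the rows of these cells lexicographically. Order their columns lexicographically with respect to the opposite order of $\Gamma$. In both orders, a word precedes its extensions. Then one cell is less than another exactly when its word is a proper prefix of the other's.

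Give these cells weight one, and call their set $C_{\mathsf L}$. For $1\le a\le s$, let $\pi_a$ be the chain sum of its first $a-1$ rows. If row $a$ holds the word $u\gamma$, then

$$\pi_1=1,\qquad\pi_{a+1}-\pi_a=\Phi(u)\gamma=\Phi(u\gamma)-\Phi(u).$$

Consequently, the $\pi_a$ span the same space $\mathcal P$ as $\Phi(S)$, and

$$\mathcal P\subseteq\mathbb R+\sum_{\gamma\in\Gamma}\mathcal P\gamma.\tag{6}$$

*The right part.* Apply the same construction to the reversed words of $S'$, rotate it by a half turn, and exchange the row and column indices of each cell, keeping its letter. Call the result $C_{\mathsf R}$. For $1\le b\le s$, let $\pi'_b$ be the chain sum of its last $b-1$ columns. The $\pi'_b$ span the same space as $\Phi(S')$.

The matrix $(k(\pi_a\pi'_b))$ thus has rank $s$. Applying (6) three times shows that $\mathcal P$ lies in the span of the words of length at most two and the spaces $\mathcal P\gamma_1\gamma_2\gamma_3$. If $s\ge2(1+r+r^2)$, there are therefore letters $\gamma_1,\gamma_2,\gamma_3$ such that

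$$H_{ab}=k(\pi_a\,\gamma_1\gamma_2\gamma_3\,\pi'_b)\qquad\text{has rank }\rho\ge\frac{s}{2r^3}.$$

*The layout.* Take three $s\times s$ arrays of cells with variable weights $U,V,W$. Their cells carry the letters $\gamma_1,\gamma_2,\gamma_3$, respectively. Arrange the five parts in three bands of rows and three bands of columns:

$$\begin{bmatrix}C_{\mathsf L}&U&\cdot\\ \cdot&V&W\\ \cdot&\cdot&C_{\mathsf R}\end{bmatrix}.$$

Two parts in a common band use separate rows or columns, interleaved as follows.

- Row $a$ of $U$ comes after exactly $a-1$ rows of $C_{\mathsf L}$.
- The columns of $U$ and $V$ alternate, starting with $U$.
- The rows of $V$ and $W$ alternate, starting with $V$.
- Column $b$ of $W$ comes before exactly $b-1$ columns of $C_{\mathsf R}$.

This placement is legitimate, and it has at most $n=5s$ rows and columns.

Consider a chain whose variable cells are exactly $U_{aj}$, $V_{ij'}$ and $W_{i'b}$. They must occur in this order, which requires $j\le j'$ and $i\le i'$. The chain may begin with any chain in the first $a-1$ rows of $C_{\mathsf L}$, and end with any chain in the last $b-1$ columns of $C_{\mathsf R}$. Hence the trilinear part of $K_{x,y}$ is

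$$\Theta=\sum_{a,b}\ \sum_{j\le j'}\ \sum_{i\le i'}H_{ab}\,U_{aj}V_{ij'}W_{i'b}.\tag{7}$$

**Part 2.** The substitution $\tilde V_{i'j}=\sum_{i\le i',\,j'\ge j}V_{ij'}$ is invertible, and it gives $\Theta=\mathrm{tr}(\tilde V\,U^{\mathsf T}H\,W^{\mathsf T})$. Linear changes of $U$ and $W$ turn $H$ into a diagonal matrix with $\rho$ ones and otherwise zeros. Setting variables to zero then leaves the trace of a product of three $\rho\times\rho$ matrices. These steps do not increase border rank. By Lemma 3 and (F3),

$$6L_k(n)\ge\rho^\omega\ge\Bigl(\frac{n}{10r^3}\Bigr)^{\omega}.$$

**Part 3.** We use the absence of cancellation, as in the monotone bounds of Jerrum & Snir (1982). By Lemma 3, $\Theta$ is a sum of at most $6L_k^+(n)$ products of three non-negative linear forms. Say that a product *serves* $(i,j)$ if it contains a monomial $U_{aj}V_{ij}W_{ib}$ for some $a,b$.

Suppose that a product serves both $(i,j)$ and $(i',j')$. Then it also contains a monomial $U_{aj}V_{i'j'}W_{ib}$. This monomial must appear in (7), so $j\le j'$ and $i'\le i$. Exchanging the two pairs gives the opposite inequalities. Hence each product serves at most one pair.

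For fixed $(i,j)$, the coefficients of $U_{aj}V_{ij}W_{ib}$ in (7) form the matrix $H$. Each product that serves $(i,j)$ contributes a matrix of rank one, so at least $\rho$ products serve it. There are $s^2$ pairs, and therefore

$$6L_k^+(n)\ge s^2\rho\ge\frac{n^3}{250\,r^3}.$$

Since $s$ can be arbitrarily large, Theorem 2 follows. $\square$

## 4. How to apply the characterization

### 4.1. Consequences for kernel design

Shin (2013) treats the hidden degree as a measure of computational cost. In a qualitative sense, this holds for all programs.

**Corollary 1** *On a class of partitionable kernels over a fixed finite alphabet, $\limsup_nL_k(n)/n^2$ is bounded if, and only if, the hidden degree is bounded.*

*Proof.* One direction is Lemma 1. For the other, use $\mathrm{rk}(k)\ge\sqrt{\mathrm{hd}(k)}$ and Proposition 2. $\square$

The normal forms of Shin (2013) fix coefficients $f(j_1\cdots j_\ell)$ and leave character kernels $\kappa_1,\dots,\kappa_h$ to the user. The inner kernel is

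$$\sum_{j_1,\dots,j_\ell=1}^h f(j_1\cdots j_\ell)\,\kappa_{j_1}(x'_1,y'_1)\cdots\kappa_{j_\ell}(x'_\ell,y'_\ell).\tag{8}$$

For such designs, the values of the character kernels already play the role of the weights.

**Corollary 2** *Let $f:\{1,\dots,h\}^*\to\mathbb R$ be arbitrary. Regard the sum of (8) over all subsequence pairs of two strings of length $n$ as a polynomial in the $hn^2$ independent inputs $\kappa_j(x_i,y_{i'})$. It has division-free programs with $O(n^2)$ operations if, and only if, $f$ has finite Hankel rank.*

*Proof.* If the rank is finite, write $f(u)=\boldsymbol\alpha\mu(u)\boldsymbol\beta$ and use the recurrence of Lemma 1 with the matrices $\sum_j\kappa_j(x_i,y_{i'})\mu(j)$. Conversely, take $\Sigma=\{1,\dots,h\}$ and substitute $w_{ii'}[x_i=y_{i'}=j]$ for the inputs. We obtain (1) for the kernel $f(\boldsymbol x')[\boldsymbol x'=\boldsymbol y']$, which has the same Hankel rank as $f$. Apply Theorem 1. $\square$

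The lower bounds also pass to trees. On two paths, the Taï mappings (Taï, 1979) and the constrained mappings (Zhang, 1995) are exactly the chains of cells. Hence the corresponding tree kernels, with finitely many labels and weights on pairs of vertices, can have quadratic arithmetic cost only if the inner kernel is partitionable.

### 4.2. Why the restrictions are needed

*The weights must be inputs.* The kernel $k(u)=1/|u|!$ is not partitionable, since $1/\ell!$ satisfies no linear recurrence with constant coefficients. With all weights equal to one, however, (1) equals $\sum_\ell\binom{|x|}\ell\binom{|y|}\ell/\ell!$, which takes $O(n)$ operations.

*The alphabet must be finite.* Over an infinite alphabet, let $k(\gamma\gamma')=[\gamma=\gamma']$, and let $k$ vanish on all other lengths. Its Hankel rank is infinite. Yet the cells with a given letter form a subgrid, and prefix sums evaluate the contribution of each subgrid at a cost linear in its size.

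*The cubic bound is sharp.* For any $\varphi\ge0$, the kernel $\varphi(|\boldsymbol x'|)[\boldsymbol x'=\boldsymbol y']$ has a monotone program with $O(n^3)$ operations. It keeps one table of prefix sums for each subsequence length, as in Lodhi et al. (2002). This applies to the first kernel of Example 1.

*No growing rate holds for all $n$.* The same program takes $O(\ell^*n^2)$ operations, where $\ell^*$ is the largest $\ell\le n$ with $\varphi(\ell)\ne0$. If the support of $\varphi$ is infinite and has unbounded gaps, the kernel is not partitionable. With long enough gaps, $L_k^+(n)/n^2$ falls below any prescribed function tending to infinity, for infinitely many $n$.

## 5. Future work

We do not know whether the bound $n^2\log n$ in Theorem 2 holds unconditionally for all kernels that are not partitionable. By Part 2, it does if $\omega>2$. Our results also leave open which inner kernels can be approximated at quadratic cost.

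## Appendix A. A proof to Lemma 2

Let $P$ have $M$ variables, and let $c=\operatorname{codim}\mathrm{Crit}(P)$, which we may assume positive. Since $\mathrm{Crit}(P)$ is a cone, some linear subspace $E$ of dimension $c$ meets it only at the origin. Then $\nabla P$ defines a morphism $\mathbb P(E)\to\mathbb P^{M-1}$, whose image has dimension at most $c-1$. The kernel of a generic linear map $\Pi:\mathbb C^M\to\mathbb C^c$ avoids this image.

Thus $\Pi\nabla P|_E$ consists of $c$ forms of degree $d-1$ whose only common zero is the origin. By the theorems of Bézout and Sard, for generic $\eta$ the equation $\Pi\nabla P=\eta$ has $(d-1)^c$ solutions in $E$, all with invertible Jacobian. By the implicit function theorem, that many isolated solutions remain when $P$ is replaced with $\lambda_\nu F\circ\phi_\nu$ for large $\nu$.

Let $\Lambda_\nu$ be the linear part of $\phi_\nu$. These solutions give distinct isolated points in the intersection of the graph of $\nabla F$ with the affine subspace

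$$\{(w,y)\mid w\in\phi_\nu(E),\ \lambda_\nu\Pi\Lambda_\nu^{\mathsf T}y=\eta\}.$$

By (F1) and (F2), $(d-1)^c\le2^{3L}$. $\square$

## Appendix B. A proof to Lemma 3

Compute $\nabla F$ with at most $3L$ nonscalar operations, by (F1). Choose a point at which no divisor vanishes, and expand each intermediate result about it in the directions $U$ and $V$:

$$f=f_0+f_U+f_V+f_{UV}+\cdots,$$

where $f_U$ and $f_V$ are linear and $f_{UV}$ is bilinear. For a product,

$$(fh)_{UV}=f_0h_{UV}+h_0f_{UV}+f_Uh_V+h_Uf_V.$$

For a quotient $f$ with divisor $h$, solve the same identity for $f_{UV}$. By induction, all bilinear parts are linear combinations of one list of at most $6L$ products $\ell_1(U)\ell_2(V)$.

The trilinear part of $F$ at the chosen point is $\sum_iW_i\,(\partial F/\partial W_i)_{UV}$. It is therefore a sum of at most $6L$ products of three linear forms. The admissible points are dense. Letting them approach the point with $U=V=W=0$ and the prescribed other values proves the first assertion.

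A monotone program has no divisions, so we can expand at the latter point itself. All coefficients in the argument are then non-negative. $\square$

## Appendix C. A proof to Lemma 4

Let $R_j$ be the span of the functions $k(u\,\cdot)$ with $|u|\le j$. If $R_j=R_{j+1}$, then all later spaces equal $R_j$. Hence $\dim R_j\ge\min(j+1,\mathrm{rk}(k))$. There are therefore $\Delta(e)$ non-empty words $u$, each of length at most $\Delta(e)$, whose functions $k(u\,\cdot)$ are linearly independent.

Vanishing on all words shorter than $e$ imposes at most $\Delta(e-1)<\Delta(e)$ linear conditions on their span. Choose a non-zero combination $\pi_0$ of these words for which $k(\pi_0\,\cdot)$ satisfies the conditions. By independence, this function is not zero. Let $v'$ be a shortest word with $k(\pi_0v')\ne0$, and put $e'=|v'|\ge e$.

Let $d_0$ be the least integer with $d_0\ge e$ and $\Delta(d_0)\ge e'$. Since $\Delta(e')>e'$, we have $d_0\le e'$. Let $u_0$ be the prefix of $v'$ of length $e'-d_0$. Then $\psi(v)=k(\pi_0u_0v)$ is a non-zero function on $\Gamma^{d_0}$.

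Call a function on words of one length *skew* if reversing the argument changes its sign. We claim that one of the functions $\psi$, $\psi(\gamma\,\cdot)$ and $\psi(\gamma\gamma'\,\cdot)$, with $\gamma,\gamma'\in\Gamma$, is not skew. Otherwise, for words $v$ of the appropriate lengths,

$$\psi(\gamma v)=-\psi(\gamma v^{\mathsf R})=\psi(v\gamma),$$

$$\psi(\gamma\gamma'v)=-\psi(\gamma\gamma'v^{\mathsf R})=\psi(\gamma v\gamma')=\psi(\gamma'\gamma v).$$

Thus $\psi$ is invariant under the cyclic shift and under exchanging the first two letters. These generate all permutations, including reversal. Being skew, $\psi$ is then zero, a contradiction.

Accordingly, let $\pi$ be $\pi_0u_0$, $\pi_0u_0\gamma$ or $\pi_0u_0\gamma\gamma'$, and let $d$ be $d_0$, $d_0-1$ or $d_0-2$. Part 2 holds by this choice. We have appended $e'-d$ letters to $\pi_0$, so Part 1 follows from the minimality of $e'$. The total length is at most

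$$\Delta(e)\bigl(\Delta(e)+e'\bigr)\le2\Delta(d_0)^2\le2\Delta(d+2)^2.\qquad\square$$

## Appendix D. A proof to Lemma 5

We adapt the selection of rows and columns used in partial realization theory (Tether, 1970). Fix $t$. For $0\le i\le t$, let $H_i$ be the matrix $(f(uv))$ with $|u|\le i$ and $|v|\le t-i$. Order the row words by length and then lexicographically. Order the column words in the same way, reading them from the right.

Let $S$ consist of the words $u$ with $|u|\le t$ whose row in $H_{|u|}$ is not a combination of earlier rows. Let $S'$ consist of the words $v$ with $|v|\le t$ whose column in $H_{t-|v|}$ is not a combination of earlier columns.

If $u\notin S$ and $|u|<t$, appending $\gamma$ to the words in a relation for $u$ gives a relation for $u\gamma$ in $H_{|u|+1}$. Hence $S$ is prefix-closed. Likewise, $S'$ is suffix-closed.

For every $i$, the columns of $H_i$ indexed by $S'$ span its column space. Indeed, the relation for any other column $v$ holds on all rows of length at most $t-|v|$, and $t-|v|\ge i$. The corresponding statement holds for rows.

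Suppose that the rows of $(f(uv))_{u\in S,v\in S'}$ satisfy a non-trivial relation, and let $u$ be the last word in it. The relation holds on the columns of $H_{|u|}$ indexed by $S'$, and therefore on all columns of $H_{|u|}$. This contradicts $u\in S$. The columns are independent for the same reason, so the matrix is square and invertible.

Finally, $|S|\ge\operatorname{rank}H_{\lfloor t/2\rfloor}$, which tends to infinity with $t$. $\square$
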